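# The price of hidden data in interdiction: minimax regret and an optimal mixed-integer policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study interdiction games in which the follower maximizes a Wasserstein-robust conditional value-at-risk, computed from $k$ samples that the leader sees only in part. For this model, due to Ketkov and Prokopyev, the available approaches are $\Sigma_2^p$-hard or have only asymptotic guarantees. We determine how much data the leader needs. Let $n$ be the dimension, $N$ the leader's own sample size, and $h\ge1$ the number of hidden samples, each known to lie in one of $M$ cells. Against a risk-averse follower, the minimax regret is of order $\min\{1,\sqrt{nhM/N}\}$, and one mixed-integer linear program of polynomial size attains it. When nothing is disclosed, we obtain the exact order jointly in the dimension, both sample sizes, both confidence levels and the Wasserstein radius. In particular, two risk-neutral players behave very differently from risk-averse ones: the leader's sample complexity is bounded in $k$, and it drops by a factor of $n$ once $k$ passes a threshold. Finally, if a risk-neutral follower shares half of a large data set, the optimal rate for a risk-averse leader improves from $\sqrt{nk/N}$ to $\sqrt n\,k/N$. No such improvement is possible against a risk-averse follower.

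**Keywords:** Interdiction; Bilevel optimization; Information asymmetry; Minimax regret; Distributionally robust optimization

## 1. Introduction

In an interdiction game, a *leader* disables some resources, and a *follower* then earns what it can from the rest; see the survey [20]. We consider linear games of the form

$$
[\mathbf{DI}]:\qquad \min_{\mathbf x\in X}\ \max_{\mathbf y\in Y(\mathbf x)}\ \mathbf c^\top\mathbf y,
$$

where $X$ is the set of binary solutions of a linear system and $Y(\mathbf x)=\{\mathbf y\ge\mathbf 0:\mathbf F\mathbf y+\mathbf L\mathbf x\le\mathbf f\}$.

Ketkov and Prokopyev [10] introduced a data-driven version of [**DI**]. The profit vector $\mathbf c$ is random, the two players hold different samples from its unknown distribution, and the follower may conceal its sample. The leader must therefore learn the distribution and also anticipate the follower's sampling error. The experiments in [10] suggest that the second task can be much more costly than the first, unless the players' objectives are aligned.

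This raises three questions. How many observations does the leader need to compensate for hidden ones? How does this number depend on the players' risk preferences? Does an optimal use of the data require solving a $\Sigma_2^p$-hard problem? We answer them with matching upper and lower bounds.

### 1.1. Related literature

**Interdiction under uncertainty.** Risk-averse and distributionally robust interdiction are studied in [12, 18]. Differing cost estimates appear in [4], and learned costs in [9]. Uncertainty about the follower's objective leads to $\Sigma_2^p$-hard robust problems [7].

The closest work is [10]. When the follower's data are known, it gives a mixed-integer linear programming (MILP) reformulation and proves asymptotic consistency. When they are not, it proposes a pessimistic and a semi-pessimistic approximation and proves both $\Sigma_2^p$-hard, the former when the support may be unbounded. Its scenario heuristic is justified only as the number of scenarios tends to infinity. We know of no finite-sample regret bound, upper or lower, for this model.

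**Learning in games.** Sample complexity bounds for Stackelberg games [2, 3, 8] concern a follower who responds, exactly or approximately, to its true payoff. Salant and Cherry [19] study players who act on small samples of their opponents' actions, and characterize the resulting equilibria. Our follower acts on a private sample from the very distribution that the leader is learning.

**Evaluating learning algorithms.** Luo and Barber [13] show that black-box inference on the risk of an algorithm trained on $k$ points requires many times $k$ observations, and that sample splitting is nearly optimal. See [15] for limits of cross-validation. These results anticipate the role of the ratio $k/N$ below. They do not imply our lower bounds, since the leader knows the follower's algorithm and this algorithm is a particular linear program. Its structure in fact changes the rates. Our fast rate has the same Gaussian origin as the sample amplification of Axelrod et al. [1].

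### 1.2. Our approach and contributions

We compare the leader with an oracle that knows the true distribution and receives the same disclosures from the follower. Let $\alpha_l$ and $\alpha_f$ be the players' confidence levels, let $\varepsilon$ be the follower's Wasserstein radius, and put

$$
\eta:=\min\Big\{1,\ \alpha_l+\alpha_f+\varepsilon+\sqrt{n/k}\Big\}.\tag{1.1}
$$

This number measures how far the game is from zero-sum. Table 1 lists the rates.

| Setting | Order of the minimax regret | Results |
|---|---|---|
| All data shared | $\sqrt{n/N}$ | Theorem 1, Lemma 4 |
| Fixed $\alpha_f>0$, $(1-\alpha_f)k>1$, $h\ge1$ | $\sqrt{nhM/N}$ | Theorems 1, 2 |
| Nothing disclosed, any preferences | $\sqrt{n/N}+\eta\min\{1,\sqrt{nk/N}\}$ | Theorems 1, 3 |
| $\alpha_f=\varepsilon=0<\alpha_l$, half of the data shared, $k\to\infty$ with $N/k$ fixed | $\sqrt n\,k/N$ | Theorem 4 |

*Table 1. Minimax rates, each truncated at 1.*

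- **An optimal policy.** The leader imitates the hidden samples with its own and solves one MILP. The guarantee needs no uniqueness or margin assumption. The tools in this part are standard ones from sample average approximation [11].
- **The price of a hidden sample.** Against a risk-averse follower, regret $\zeta$ requires order $nM/\zeta^2$ observations *per hidden sample*, however many samples are shared. The proof constructs a follower whose linear program computes a parity of its data.
- **The role of alignment.** When nothing is disclosed, each of the four terms in (1.1) is necessary, already for network flow interdiction. This gives a precise form to the numerical observation in [10].
- **A fast rate from sharing.** Shared data change the exponent of $N$ if the follower is risk-neutral, but not if it is risk-averse.

Section 2 gives the model, and Section 3 the policy. Sections 4 and 5 prove the finite-sample lower bounds, Section 6 proves the fast rate, and Section 7 concludes.

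**Notation.** We fix $\bar\alpha<1$ and assume $\alpha_l,\alpha_f\in[0,\bar\alpha]$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $\bar\alpha$. The empirical distribution and the mean of a data set $D$ are $\hat{\mathbb Q}_D$ and $\hat{\boldsymbol\mu}_D$. Symbols introduced in a proof are local to it.

## 2. Model setup and assumptions

Let $\|\cdot\|$ be the $\ell_1$- or $\ell_\infty$-norm, with dual norm $\|\cdot\|_*$, and let $Y:=\bigcup_{\mathbf x\in X}Y(\mathbf x)$.

- **A1.** The sets $X$ and $Y(\mathbf x)$, $\mathbf x\in X$, are non-empty and bounded, and each player has at most $n$ variables. The vector $\mathbf c$ has an unknown distribution $\mathbb Q^*$, with mean $\boldsymbol\mu$, on a known polytope $S$.
- **A2.** We have $|\mathbf c^\top\mathbf y|\le1$ and $\|\mathbf y\|_*\le1$ for all $\mathbf c\in S$ and $\mathbf y\in Y$.

Assumption **A2** only fixes the units.

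**Risk preferences.** As in [10], the players use opposite tails of the conditional value-at-risk (CVaR) [16]:

$$
\rho_l(\mathbf y,\mathbb Q)=\min_t\Big\{t+\frac{\mathbb E_{\mathbb Q}(\mathbf c^\top\mathbf y-t)^+}{1-\alpha_l}\Big\},\qquad
\rho_f(\mathbf y,\mathbb Q)=\max_t\Big\{t-\frac{\mathbb E_{\mathbb Q}(t-\mathbf c^\top\mathbf y)^+}{1-\alpha_f}\Big\}.
$$

These average the profit over its highest fraction $1-\alpha_l$ and its lowest fraction $1-\alpha_f$, respectively. A follower with data $D$ maximizes

$$
\varphi(\mathbf y,D):=\min\big\{\rho_f(\mathbf y,\mathbb Q):\ \mathbb Q(S)=1,\ W_1(\mathbb Q,\hat{\mathbb Q}_D)\le\varepsilon\big\}
$$

over $Y(\mathbf x)$, where $W_1$ is the type-1 Wasserstein distance for $\|\cdot\|$. Let $V(\mathbf x,D)$ be the set of maximizers. With the optimistic convention of [10], the leader's true loss is

$$
\ell(\mathbf x,D):=\min_{\mathbf y\in V(\mathbf x,D)}\rho_l(\mathbf y,\mathbb Q^*).
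$$

Throughout, $\omega:=\varepsilon/(1-\alpha_f)$ and $K:=(1-\alpha_f)k$.

**Information.** The leader knows the follower's model, including $k$, $\alpha_f$ and $\varepsilon$.

- **A3.** The follower's data set $D$ consists of $k$ independent draws from $\mathbb Q^*$. The first $s$ are *shared* with the leader, and the other $h=k-s$ are *hidden*. The set $S$ has a known partition into $M$ cells, and the leader is told the cell of each hidden sample. The leader also has its *own* set $D_l$ of $N\ge\max\{s,1\}$ further independent draws.

Thus $h=0$ is the setting of the basic model of [10], and $s=0$, $M=1$ is that of its pessimistic model. A partition into boxes, produced for example by rounding, gives interval information as in its semi-pessimistic model.

**Regret.** Let $\mathcal I$ consist of the shared samples and the cells of the hidden ones, and put

$$
L(\mathbf x):=\mathbb E[\ell(\mathbf x,D)\mid\mathcal I].
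$$

A *policy* is a possibly randomized map from $(\mathcal I,D_l)$ to a decision $\hat{\mathbf x}\in X$. The minimax regret is

$$
R^*:=\sup_{\text{instances}}\ \inf_{\text{policies}}\ \sup_{\mathbb Q^*}\ \mathbb E\Big[L(\hat{\mathbf x})-\min_{\mathbf x\in X}L(\mathbf x)\Big].
$$

An instance specifies $X$, $Y(\cdot)$, $S$, the norm and the partition. All numerical parameters are held fixed.

**Example 1.** Worst-case approximations need not have vanishing regret. Let $x\in\{0,1\}$ and

$$
Y(x)=\{\mathbf y\in\mathbb R^3_+:\ y_1\le1-x,\ y_2+y_3\le x\}.
$$

Let $S=\{(3/4,1/2)\}\times[0,1]$, where $c_3$ is Bernoulli with mean $1/4$. Take $\alpha_l=3/4$, $\alpha_f=\varepsilon=s=0$, $M=1$ and $k\ge12$. Then $L(0)=3/4$, and Hoeffding's inequality gives $L(1)\le(1+e^{-k/8})/2\le5/8$.

Both approximations of [10] guard against the response $y_3=1$, whose risk is 1. As $N\to\infty$, both select $x=0$ and incur regret at least $1/8$. $\square$

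## 3. A resampling policy

### 3.1. Problem formulation and solution approach

Let $h_g$ and $N_g$ be the numbers of hidden and own samples in cell $g$. Put

$$
r:=\min_{g:\,h_g>0}\lfloor N_g/h_g\rfloor,
$$

with $r:=1$ if $h=0$. For $j=1,\dots,r$, scenario $D^j$ consists of the shared samples and, from each cell $g$, the $j$th consecutive group of $h_g$ own samples. If $r\ge1$, the leader solves

$$
[\mathbf{RI}]:\qquad \min\Big\{\frac1r\sum_{j=1}^r\rho_l(\mathbf y^j,\hat{\mathbb Q}_{D_l}):\ \mathbf x\in X,\ \ \mathbf y^j\in V(\mathbf x,D^j),\ j=1,\dots,r\Big\}.
$$

If $r=0$, it solves [**DI**] with $\mathbf c=\hat{\boldsymbol\mu}_{D_l}$.

For rational input, either problem is a MILP of polynomial size, by the argument of [10, Theorems 1 and 6]. Each follower's problem is a linear program [14] in which $\mathbf x$ enters only the right-hand side. Optimality is expressed by primal feasibility, dual feasibility and equality of the objectives. The dual region does not depend on $\mathbf x$, so the dual variables can be bounded by numbers of polynomial encoding length, and their products with $\mathbf x$ can be linearized. Finally, the empirical CVaR has a linear programming representation.

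### 3.2. Regret analysis

**Lemma 1.** *We have $\varphi(\mathbf y,D)\ge\rho_f(\mathbf y,\hat{\mathbb Q}_D)-\omega\|\mathbf y\|_*$. For the $\ell_1$-norm, equality holds if some coordinate $j$ satisfies $y_j=\|\mathbf y\|_\infty$ and $\mathbf c-\omega\mathbf e_j\in S$ for all $\mathbf c\in D$.*

*Proof.* The function $\mathbf c\mapsto(t-\mathbf c^\top\mathbf y)^+$ is $\|\mathbf y\|_*$-Lipschitz, which gives the inequality. For equality, translate the least profitable fraction $1-\alpha_f$ of $\hat{\mathbb Q}_D$ by $-\omega\mathbf e_j$. This costs $\varepsilon$ and lowers $\rho_f$ by $\omega y_j$. $\square$

Define $v(\mathbf x):=\max_{\mathbf y\in Y(\mathbf x)}\boldsymbol\mu^\top\mathbf y$ and $\Delta(D):=\max_{\mathbf y\in Y}|(\hat{\boldsymbol\mu}_D-\boldsymbol\mu)^\top\mathbf y|$.

**Lemma 2.** *We have $\mathbb E\Delta(D)^2\le n/k$. Moreover, $G(D):=\max_{\mathbf x\in X}|\ell(\mathbf x,D)-v(\mathbf x)|$ satisfies $\mathbb EG(D)^2\lesssim\eta^2$.*

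*Proof.* Let $\Sigma$ be the covariance of $\mathbf c$. Then $\mathbf y^\top\Sigma\mathbf y\le1$ on $Y$, and $\hat{\boldsymbol\mu}_D-\boldsymbol\mu$ lies in the range of $\Sigma$. Hence

$$
\Delta(D)^2\le(\hat{\boldsymbol\mu}_D-\boldsymbol\mu)^\top\Sigma^{+}(\hat{\boldsymbol\mu}_D-\boldsymbol\mu),
$$

where $\Sigma^+$ is the pseudoinverse. The right-hand side has mean $\operatorname{rank}(\Sigma)/k$.

For profits in $[-1,1]$, a CVaR at level $\alpha$ is within $2\alpha$ of the mean. By Lemma 1,

$$
\hat{\boldsymbol\mu}_D^\top\mathbf y-2\alpha_f-\omega\le\varphi(\mathbf y,D)\le\hat{\boldsymbol\mu}_D^\top\mathbf y.
$$

Therefore every $\mathbf y\in V(\mathbf x,D)$ satisfies

$$
0\le v(\mathbf x)-\boldsymbol\mu^\top\mathbf y\le2\alpha_f+\omega+2\Delta(D).\tag{3.1}
$$

It follows that $G(D)\le\min\{2,\ 2\alpha_l+2\alpha_f+\omega+2\Delta(D)\}$. $\square$

**Theorem 1.** *Under Assumptions **A1**–**A3**, the policy of Section 3.1 satisfies*

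$$
\mathbb E\Big[L(\hat{\mathbf x})-\min_{\mathbf x}L(\mathbf x)\Big]\ \lesssim\ \min\Big\{1,\sqrt{\frac nN}\Big\}+\eta\,\min\Big\{1,\sqrt{\frac{nhM}{N}}\Big\}.
$$

*Proof.* We use the symmetrization, contraction and finite-class inequalities for Rademacher averages [5].

*Estimating the risk.* Let $U:=\max_{\mathbf y\in Y}|\rho_l(\mathbf y,\hat{\mathbb Q}_{D_l})-\rho_l(\mathbf y,\mathbb Q^*)|$. In the definition of $\rho_l$ we may restrict $t$ to $[-1,1]$. The calculation in Lemma 2, with the second-moment matrix in place of $\Sigma$, bounds the Rademacher average of the functions $\mathbf c^\top\mathbf y-t$ by $(\sqrt n+1)/\sqrt N$. Symmetrization and contraction give $\mathbb EU\lesssim\sqrt{n/N}$.

If $h=0$, the regret is at most $2U$. Assume from now on that $h\ge1$.

*Simulating the follower.* Let $\mathcal F$ consist of $\mathcal I$ and the cells of the own samples. Given $\mathcal F$, the number $r$ is fixed. The scenarios are then independent, and each has the conditional law of the multiset $D$ given $\mathcal I$.

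Put $\bar G:=(\mathbb E[G(D)^2\mid\mathcal I])^{1/2}$. The functions $\ell(\mathbf x,\cdot)-v(\mathbf x)$ number at most $2^n$ and have the common envelope $G$. So, for $r\ge1$, the error

$$
U':=\max_{\mathbf x}\Big|\frac1r\sum_{j}\ell(\mathbf x,D^j)-L(\mathbf x)\Big|
$$

satisfies $\mathbb E[U'\mid\mathcal F]\lesssim\bar G\min\{1,\sqrt{n/r}\}$. The regret is at most $2U+2U'$ if $r\ge1$, and at most $2\Delta(D_l)+2\bar G$ if $r=0$. Its expectation is thus at most a constant times

$$
\sqrt{n/N}+\mathbb E\Big[\bar G\min\big\{1,\sqrt{n/(r+2)}\big\}\Big].\tag{3.2}
$$

*Counting the scenarios.* The cell that defines $r$ satisfies $r+2>(N_g+h_g)/h_g$. By exchangeability, $\mathbb E[h_g\mid N_g+h_g]=(N_g+h_g)h/(N+h)$. With $0/0=0$, we obtain

$$
\mathbb E\frac1{r+2}\le\sum_g\mathbb E\frac{h_g}{N_g+h_g}\le\frac{hM}{N}.
$$

Apply the Cauchy–Schwarz inequality and Lemma 2 to (3.2). Since the regret never exceeds 2, the result follows. $\square$

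## 4. Lower bound for a risk- or ambiguity-averse follower

### 4.1. Common construction

In all lower bounds, $n\ge51$ and $m:=\lfloor(n-3)/4\rfloor$, so that $m\ge\max\{12,n/5\}$. The follower's variables include $m$ pairs $y_{i\sigma}$, with $i\le m$ and $\sigma\in\{\pm1\}$, subject to $y_{i\sigma}\le1-x_{i\sigma}$. The leader must interdict exactly one member of each pair. We identify its decision with the vector $\mathbf z\in\{\pm1\}^m$ of surviving signs.

Given $\boldsymbol\theta\in\{\pm1\}^m$ and $\delta\in(0,1]$, a *signal* is a pair $(i,\sigma)$ in which $i$ is uniform and $\sigma=\theta_i$ with probability $(1+\delta)/2$. It is a *hit* if $\sigma=z_i$, and a *miss* otherwise. The probability of a hit is

$$
q(\mathbf z)=\tfrac12\big(1+\delta\,\boldsymbol\theta^\top\mathbf z/m\big),\qquad q_*:=\min_{\mathbf z}q(\mathbf z)=\tfrac12(1-\delta).
$$

The next lemma uses the information argument of Russo and Zou [17].

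**Lemma 3.** *Let $\boldsymbol\theta$ be uniform. If $\hat{\mathbf z}$ is computed from at most $m/(16\delta^2)$ signals and independent randomness, then $\mathbb E|\boldsymbol\theta^\top\hat{\mathbf z}|\le m/2$. In particular, $\mathbb Eq(\hat{\mathbf z})-q_*\ge\delta/4$.*

*Proof.* Compare the joint law of $\boldsymbol\theta$ and the signals with the law obtained for $\delta=0$. One signal has $\chi^2$-divergence $\delta^2$, so the relative entropy is at most $m/16$. For $\delta=0$, the vectors $\hat{\mathbf z}$ and $\boldsymbol\theta$ are independent, and hence $\mathbb E_0\exp(|\boldsymbol\theta^\top\hat{\mathbf z}|/2)\le2e^{m/8}$. The Donsker–Varadhan inequality gives

$$
\tfrac12\mathbb E|\boldsymbol\theta^\top\hat{\mathbf z}|\le\frac m{16}+\log2+\frac m8\le\frac m4.\qquad\square
$$

A *chain* is a series connection of pairs of parallel arcs.

**Lemma 4.** *For all values of the parameters, $R^*\gtrsim\min\{1,\sqrt{n/N}\}$.*

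*Proof.* Let the $m$ pairs form a chain through which the follower must send one unit of flow, and let one cell contain all of $S$. With probability $1-\bar\alpha$, a sample is a signal $(i,\sigma)$ and arc $(i,\sigma)$ earns 1. All other profits are zero. Then $L(\mathbf z)=(1-\bar\alpha)q(\mathbf z)/(1-\alpha_l)$. The leader sees at most $2N$ signals, so Lemma 3 applies with $\delta=\min\{1,\sqrt{m/(32N)}\}$. $\square$

We adopt two conventions for Theorems 2 and 3.

First, we may assume $\omega\le1/8$. Indeed, multiplying $\mathbf y$ by $\lambda\in(0,1]$ and $\mathbf c$ by $1/\lambda$ preserves **A2**, and turns an instance with radius $\lambda\varepsilon$ into an equivalent one with radius $\varepsilon$. Capping $\varepsilon$ at $(1-\alpha_f)/8$ changes the claimed bounds only by a constant factor.

Second, we use the $\ell_1$-norm, and each instance has a coordinate $j$ with $y_j=\|\mathbf y\|_\infty$ throughout $Y$. We take $S$ to be the convex hull of the listed profit vectors plus the segment $[-\omega,0]\mathbf e_j$. Lemma 1 then holds with equality.

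### 4.2. The price of a hidden sample

**Theorem 2.** *Let $n\ge51$ and $(1-\alpha_f)k>1$. Then*

$$
R^*\ \gtrsim\ \min\Big\{1,\sqrt{\frac nN}\Big\}+\min\{1,\alpha_f+\varepsilon\}\,\min\Big\{1,\sqrt{\frac{nhM}N}\Big\}.
$$

*Consequently, for fixed $\alpha_f+\varepsilon>0$ and $h\ge1$, the minimax regret is of order $\min\{1,\sqrt{nhM/N}\}$.*

The difficulty is that the leader may see almost all of $D$ and can search through $2^m$ decisions for one that exploits it. We need an instance in which the shared data favor no decision, while a single hidden sample changes the follower's response.

*Proof.* By Lemma 4, it suffices to prove the second term for $h\ge1$.

*The distribution.* Put $M':=\max\{1,M-1\}$ and

$$
p:=\frac{1-\alpha_f}{16h},\qquad\beta:=\frac{\alpha_f}{16},\qquad\delta:=\min\Big\{1,\sqrt{\frac{mhM'}{16N}}\Big\}.
$$

Draw $\boldsymbol\theta^1,\dots,\boldsymbol\theta^{M'}$ independently and uniformly. Each sample has one of three *types*: it is a signal with probability $p$, a *boom* with probability $\beta$, and *null* otherwise. A signal carries a uniform label $g\in\{1,\dots,M'\}$ and is generated from $\boldsymbol\theta^g$.

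*The follower's polytope.* Let $T:=\{(1-i/K)^+:i=0,\dots,k\}$. For $\mathbf t\in T^2$, define

$$
w(\mathbf t):=\begin{cases}\frac12\big(1+(-1)^{i_1}\big)&\text{if }\mathbf t=(1-\frac{i_1}K,1-\frac{i_2}K)\text{ for integers }0\le i_1\le i_2<K\text{ with }i_2\text{ odd},\\[2pt] \frac12&\text{otherwise.}\end{cases}
$$

Since $K>1$, the function $w$ takes the value 1, for example at $(i_1,i_2)=(0,1)$. In addition to the pairs, the follower has a dummy variable $y_0=0$ and variables $u_1,\dots,u_4$. The constraints are $y_{i,+1}+y_{i,-1}=u_1$ for all $i$, and

$$
\mathbf u\in\operatorname{conv}\Big\{\Big(\frac{t_1}2,\ \frac{t_2}2,\ \frac12-\frac{t_1^2+t_2^2}4,\ \frac{1+w(\mathbf t)}2\Big):\ \mathbf t\in T^2\Big\}.
$$

Thus $\|\mathbf y\|_\infty=u_4\le1$. The first three coordinates implement the quadratic scoring rule of Brier [6].

*The profits.* Let $\gamma>0$ be less than one eighth of the smallest positive element of $T$. The nonzero profit coefficients are as follows.

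- In a signal $(i,\sigma)$ with label $g$, the variable $y_{i\sigma}$ earns $\gamma$, and $c_0=g$.
- In a null sample or a boom, each of $y_{1,+1}$, $y_{1,-1}$ and $u_2$ earns $\gamma$.
- In every sample, $u_3$ earns $\gamma$ and $u_4$ earns $\omega$. In a boom, $u_4$ earns a further $1/4$.

For $M\ge2$, the cells are obtained by rounding $c_0$ to an integer. They reveal which hidden samples are signals, together with their labels.

Assign the ranks $e=0,1,2,3$ to a miss, a hit, a null sample and a boom. Then

$$
\mathbf c^\top\mathbf y=\gamma\big(u_1\mathbb 1_{e\ge1}+u_2\mathbb 1_{e\ge2}+u_3\big)+u_4\big(\omega+\tfrac14\mathbb 1_{e=3}\big).\tag{4.1}
$$

In particular, **A2** holds.

*The follower's response.* The profit (4.1) is nondecreasing in $e$. Hence the weight of the event $\{e\ge j\}$ in the follower's lower tail is

$$
\tau_j=\big(1-\#\{\text{samples of }D\text{ with }e<j\}/K\big)^+\in T.
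$$

By Lemma 1, the Wasserstein penalty cancels the term $\omega u_4$. The follower's objective is therefore linear in $\mathbf u$. At the point indexed by $\mathbf t$, it equals a constant plus

$$
-\frac\gamma4\big[(t_1-\tau_1)^2+(t_2-\tau_2)^2\big]+\frac{\tau_3}8w(\mathbf t).
$$

Let $b$, $\nu$ and $\nu_0$ count the booms, signals and misses in $D$. If $b\le\alpha_fk$, then $\tau_3=0$, and the unique maximizer is $\mathbf t=(\tau_1,\tau_2)$. Otherwise $\tau_3/16>\gamma/2$, and every maximizer has $w(\mathbf t)=1$. In both cases $u_4=(1+w)/2$, where

$$
w=w^\circ+\tfrac12\mathbb 1_F(-1)^{\nu_0},\qquad F:=\{b\le\alpha_fk,\ \nu\text{ odd},\ \nu<K\}.\tag{4.2}
$$

Here $w^\circ$ and $F$ depend only on the types, and not on $\mathbf z$.

By (4.1), the leader's loss lies between $\kappa u_4$ and $\kappa u_4+3\gamma/2$, where

$$
\kappa:=\omega+\tfrac14\min\Big\{1,\frac\beta{1-\alpha_l}\Big\}\ge\varepsilon+\frac{\alpha_f}{64}.
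$$

Let $\mathcal R$ be the leader's regret when $L(\mathbf z)$ is replaced by $\mathbb E[w\mid\mathcal I]$. The true regret is at least $\kappa\mathcal R/2-3\gamma/2$. Since $\gamma$ can be arbitrarily small, it remains to show that $\mathbb E\mathcal R\gtrsim\delta$.

*The parity.* Let $a$ be the number of shared signals. Let $H$ be the event that $a$ is even and, if $M\ge2$, that exactly one hidden sample is a signal. This event is determined by $\mathcal I$. On $H$, all hidden signals have the same known label $g$.

The sign $(-1)^{\nu_0}$ is the product of $\sigma z_i$ over all signals in $D$. The shared signals contribute a signed monomial $\chi(\mathbf z)\in\{\pm1\}$. The hidden signals contribute independent factors with mean $\delta\,\mathbf z^\top\boldsymbol\theta^g/m$. On $H$, equation (4.2) therefore gives

$$
\mathbb E[w\mid\mathcal I]=\text{const}+\tfrac12\chi(\mathbf z)\,\psi\big(\delta\,\mathbf z^\top\boldsymbol\theta^g/m\big),\qquad\psi(u):=\sum_{j\text{ odd}}\pi_ju^j.
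$$

Here $\pi_j$ is the conditional probability, given $\mathcal I$, that $F$ occurs with exactly $j$ hidden signals. The function $\psi$ is odd, and $\psi'\ge\pi_1$.

The oracle can make the product $\chi\psi$ at most $-\psi(\delta(1-2/m))$. If $\chi$ is constant, it takes $\mathbf z=-\chi\boldsymbol\theta^g$. Otherwise it starts from $-\boldsymbol\theta^g$ and flips at most one coordinate to obtain $\chi=1$. For the leader, the product is at least $-\psi(\delta|\hat{\mathbf z}^\top\boldsymbol\theta^g|/m)$. Since $\mathcal R\ge0$ always,

$$
\mathcal R\ge\mathbb 1_H\,\frac{\pi_1\delta}2\Big(1-\frac2m-\frac{|\hat{\mathbf z}^\top\boldsymbol\theta^g|}m\Big)^+.\tag{4.3}
$$

*Averaging.* Let $H'$ be the event that the leader observes at most $m/(16\delta^2)$ signals with label $g$. Condition on all types and labels. These are independent of the $\boldsymbol\theta$'s, and signals with other labels carry no information on $\boldsymbol\theta^g$. On $H\cap H'$, Lemma 3 shows that the last factor of (4.3) has conditional mean at least $1-\frac16-\frac12=\frac13$. Hence

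$$
\mathbb E\mathcal R\ge\frac\delta6\,\mathbb E[\mathbb 1_{H\cap H'}\pi_1]=\frac\delta6\,\mathbb P\big(H\cap H'\cap F\cap\{\text{exactly one hidden signal}\}\big).
$$

There is exactly one hidden signal with probability $hp(1-p)^{h-1}\ge(1-\alpha_f)/18$. Given this event and the label $g$, the number $a$ is even with probability at least $1/2$. Markov's inequality bounds the remaining failure probabilities.

- If $a$ is even and $a+1\ge K>1$, then $a\ge K/2$. This has probability at most $2kp/K\le1/8$.
- The mean of $b$ is at most $k\beta/(1-p)$, so $b>\alpha_fk$ has probability at most $1/15$.
- The leader sees on average at most $2Np/M'\le m/(128\delta^2)$ signals with label $g$, so $H'$ fails with probability at most $1/8$.

As $\frac12-\frac18-\frac1{15}-\frac18>\frac16$, we obtain $\mathbb E\mathcal R\ge(1-\alpha_f)\delta/648$. $\square$

Theorem 2 has two further consequences. First, interval information is expensive to use fully. If every coordinate is disclosed up to one of two intervals, then $M=2^n$, and matching the oracle takes exponentially many samples.

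Second, one cannot compete with an oracle that sees all of $D$. Such an oracle does at least as well as one that sees any partition. Taking $M=N$ in Theorem 2 shows that a leader who is told nothing about $h\ge1$ hidden samples trails it by $\gtrsim\min\{1,\alpha_f+\varepsilon\}$ in the worst case, for every $N$.

## 5. Fully hidden data

When nothing is disclosed, Theorem 1 is sharp for all risk preferences, including those close to risk neutrality.

**Theorem 3.** *Let $n\ge51$, $s=0$ and $M=1$. For all $k,N\ge1$, $\alpha_l,\alpha_f\in[0,\bar\alpha]$ and $\varepsilon\ge0$,*

$$
R^*\ \asymp\ \min\Big\{1,\sqrt{\frac nN}\Big\}+\eta\,\min\Big\{1,\sqrt{\frac{nk}N}\Big\}.
$$

*The lower bound holds already for network flow interdiction.*

*Proof.* The upper bound is Theorem 1. If $\eta\sqrt k\le C_0$ for a constant $C_0=C_0(\bar\alpha)$, the lower bound follows from Lemma 4. We therefore assume $\eta\sqrt k>C_0$ with $C_0$ large. In particular, $k>C_0^2$. Put

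$$
\varrho:=\frac{1-\bar\alpha}2,\qquad\pi:=1-\varrho,\qquad d:=\min\{m,k\},\qquad\delta:=\min\Big\{\frac1{\sqrt k},\sqrt{\frac m{16N}}\Big\}.
$$

*The network.* The follower sends one unit from node 1 to node 4. There is an entry arc $(1,2)$, and there are arcs $(2,4)$ and $(3,4)$ of capacity $1/2$ each. Chain A consists of the $m$ interdictable pairs and runs from 2 to 3. Chain B consists of $d$ pairs that cannot be interdicted and runs from 1 to 3.

For some $\lambda\in[0,1]$, chain A carries $\lambda/2$ and chain B carries $(1-\lambda)/2$. The entry arc carries $(1+\lambda)/2=\|\mathbf y\|_\infty$.

Profits are listed in units of $1/4$.

- With probability $\pi$, a sample is *high*. Arc $(3,4)$ and both arcs of the first pair of A earn 1.
- Otherwise it is *low*. A signal selects one arc of A, an independent uniform draw selects one arc of B, and these two arcs earn 1.
- In every sample, both arcs of the first pair of B earn an additional constant $\tau$, chosen below.

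Thus $8\,\mathbf c^\top\mathbf y-(1-\lambda)\tau$ equals $1+\lambda$ in a high sample and is at most 1 in a low one.

*The follower's response.* Let $b$ and $\nu$ count the high samples and the hits in $D$. Let $n_{j+}$ and $n_{j-}$ count the draws of the two arcs in the $j$th pair of B, and define

$$
\Xi:=\frac12\sum_{j=1}^d|n_{j+}-n_{j-}|,\qquad W:=\sum_{j=1}^d\max\{n_{j+},n_{j-}\}=\frac{k-b}2+\Xi .
$$

The term $\Xi$ is the follower's overestimate of chain B, an instance of the optimizer's curse [21].

Each difference $n_{j+}-n_{j-}$ has variance $\sigma^2=k\varrho/d\ge\varrho$ and fourth moment at most $\sigma^2+3\sigma^4$. By Hölder's inequality, its mean absolute value is $\gtrsim\sigma$. Hence

$$
\min\{1,\sqrt{n/k}\}\lesssim\mathbb E\Xi/k\le\varrho/2.\tag{5.1}
$$

Choose $t\in\mathbb Z+\frac12$ within $1/2$ of $\mathbb E(b-\Xi)$, and set

$$
\tau:=\frac{t-\alpha_fk}K-4\omega.
$$

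These numbers do not depend on $\boldsymbol\theta$. For $k\ge1/\varrho$ we have $\bar\alpha\le t/k\le1-\varrho/2$. Thus $|\tau|\le1$ and **A2** holds. Moreover,

$$
\tau=\frac tk-\frac{\alpha_f(1-t/k)}{1-\alpha_f}-4\omega\le\pi-\frac{\mathbb E\Xi}k+\frac1{2k}-\frac{\varrho\alpha_f}2-4\omega.\tag{5.2}
$$

Let $E:=\{|b-\pi k|\le\varrho k/2\}$. This event fails with probability at most $2e^{-\varrho^2k/2}$. On $E$ we have $b\ge\alpha_fk$, so the mass excluded from the follower's lower tail can be taken from high samples. After optimizing the routing within B, Lemma 1 gives

$$
8\varphi=(1-\lambda)\tau-4\omega(1+\lambda)+\frac{(b-\alpha_fk)(1+\lambda)+\lambda\nu+(1-\lambda)W}K.
$$

The slope in $\lambda$ is $(\nu-t')/K$, where

$$
t':=t-b+W=\frac{k-b}2+t-(b-\Xi)\in\mathbb Z+\tfrac12.
$$

On $E$, the follower therefore takes $\lambda=1$ if $\nu>t'$, and $\lambda=0$ otherwise.

*The leader's preference.* Let $Z_q$ be the indicator that a fresh sample is high or a hit, when hits have probability $q$ among low samples. Its right-tail CVaR is $C(q):=\min\{1,(\pi+\varrho q)/(1-\alpha_l)\}$.

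If $\lambda=1$ and $q=q_*$, then $8\,\mathbf c^\top\mathbf y=Z_{q_*}+\mathbb 1_{\text{high}}$. The two indicators are nested, so their CVaRs add. The leader's loss $\ell_A$ satisfies

$$
8\ell_A=C(q_*)+\min\Big\{1,\frac\pi{1-\alpha_l}\Big\}\ge C(\tfrac12)-\frac\delta4+\pi+\varrho\alpha_l.
$$

If $\lambda=0$, some optimal routing uses a single path in B. The loss $\ell_B$ then satisfies $8\ell_B\le\tau+C(\frac12)$, and it depends on $D$ only through the draws in B. By (5.1) and (5.2),

$$
8(\ell_A-\ell_B)\ge\varrho\alpha_l+\frac{\varrho\alpha_f}2+4\omega+\frac{\mathbb E\Xi}k-\frac1{\sqrt k}\ \gtrsim\ \eta,\tag{5.3}
$$

provided that $C_0$ is large enough.

*Sensitivity.* The follower's problem depends on $D$ only through the high/low pattern, the draws in B and the hits. Consequently, $L(\mathbf z)=\Psi(q(\mathbf z))$ for a function $\Psi$. For a fixed response, the leader's CVaR is nondecreasing in $q$. To bound $\Psi(q)-\Psi(q_*)$ from below, we may thus evaluate all CVaRs at $q_*$ and vary only the law of the hits in $D$.

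Condition on the high/low pattern and the draws in B. Then $\nu$ is binomial with parameters $k-b$ and $q$. On $E$, the conditional difference is

$$
(\ell_A-\ell_B)\int_{q_*}^q(k-b)\,\mathbb P\big(\operatorname{Bin}(k-b-1,u)=\lfloor t'\rfloor\big)\,du\ \ge0.\tag{5.4}
$$

Changing one sample changes $b-\Xi$ by at most 2, so $\operatorname{Var}(b-\Xi)\le k$ by the Efron–Stein inequality [5]. By Chebyshev's inequality, with probability at least $1/2$ the event $E$ occurs and $|t'-(k-b)/2|\le3\sqrt k$.

In that case $k-b\ge\varrho k/2$. Since also $|u-\frac12|\le1/(2\sqrt k)$, the local de Moivre–Laplace theorem shows that the integrand in (5.4) is $\gtrsim\sqrt k$. Outside $E$, coupling the hits bounds the conditional difference from below by $-2k(q-q_*)$. Together with (5.3), this gives, for some $c_1=c_1(\bar\alpha)>0$ and large $C_0$,

$$
\Psi(q)-\Psi(q_*)\ge\big(c_1\eta\sqrt k-4ke^{-\varrho^2k/2}\big)(q-q_*)\gtrsim\eta\sqrt k\,(q-q_*).
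$$

By Lemma 3, the expected regret is $\gtrsim\eta\sqrt k\,\delta\asymp\eta\min\{1,\sqrt{nk/N}\}$. $\square$

Solving for $N$ gives the leader's sample complexity.

**Corollary 1.** *In the setting of Theorem 3, there are constants $c,C>0$ such that, for small $\zeta>0$, the least $N$ with $R^*\le\zeta$ has the following order:*

- *$nk/\zeta^2$, if $\alpha_l+\alpha_f+\varepsilon$ is a fixed positive number;*
- *$n\min\{n,k\}/\zeta^2$, if $\alpha_l=\alpha_f=\varepsilon=0$ and $k\le cn/\zeta^2$;*
- *$n/\zeta^2$, if $\alpha_l=\alpha_f=\varepsilon=0$ and $k\ge Cn/\zeta^2$.*

In the risk-neutral game, the hardest follower thus has an intermediate amount of data. It reacts to small changes in the distribution, yet its errors are still large enough to matter.

The proof of Theorem 1 also shows that solving [**DI**] with the leader's sample mean has regret $\lesssim\sqrt{n/N}+\eta$. By Theorem 3, this simple rule is minimax optimal up to a constant whenever $N\le nk$.

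## 6. A risk-neutral follower who shares data

One might expect Theorem 2 to hold with $\eta$ in place of $\min\{1,\alpha_f+\varepsilon\}$. We now show that it does not. We first need a stability estimate for randomly perturbed linear programs.

**Lemma 5.** *Let $P\subset\mathbb R^n$ be a polytope and $A$ a symmetric matrix, with $\|\mathbf y\|_2\le1$ and $\|A\mathbf y\|_2\le1$ on $P$. Let $\boldsymbol\xi\sim\mathcal N(\mathbf 0,\sigma^2I)$ with $\sigma\ge1$, and let $\mathbf Z$ be any random vector on the same probability space. For a fixed $\mathbf d$, let $\mathbf y$ and $\mathbf y'$ be maximizers over $P$ for the objective vectors $\mathbf d+\mathbf Z$ and $\mathbf d+A\boldsymbol\xi$. Then*

$$
\mathbb E\|A(\mathbf y-\mathbf y')\|_2\le5n\big(\mathbb E\|\mathbf Z-A\boldsymbol\xi\|_2\big)^{1/2}.
$$

*Proof.* The function $\Phi(\boldsymbol\xi):=\max_{\tilde{\mathbf y}\in P}(\mathbf d+A\boldsymbol\xi)^\top\tilde{\mathbf y}$ is 1-Lipschitz. Put $\Gamma:=\|\mathbf Z-A\boldsymbol\xi\|_2$. Both $\mathbf y$ and $\mathbf y'$ are $2\Gamma$-optimal in the problem defining $\Phi(\boldsymbol\xi)$. Testing one of them at $\boldsymbol\xi+u\mathbf e_j$ and the other at $\boldsymbol\xi-u\mathbf e_j$ gives, for $u>0$,

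$$
u\,|(A(\mathbf y-\mathbf y'))_j|\le\Phi(\boldsymbol\xi+u\mathbf e_j)+\Phi(\boldsymbol\xi-u\mathbf e_j)-2\Phi(\boldsymbol\xi)+4\Gamma.
$$

By Gaussian integration by parts, the function $u\mapsto\mathbb E\Phi(\boldsymbol\xi+u\mathbf e_j)$ has second derivative at most $1/\sigma\le1$. The right-hand side therefore has mean at most $u^2+4\mathbb E\Gamma$. Divide by $u$, let $u\to\sqrt{\mathbb E\Gamma}$, and sum over $j$. $\square$

**Theorem 4.** *Fix $n\ge51$, $\alpha_l\in(0,1)$, $\alpha_f=\varepsilon=0$ and $M=1$. Let $k\to\infty$ with $s/k\to b\in(0,1/2]$ and $N/k\to\Lambda\in[1,\infty)$. Then, with absolute constants,*

$$
\alpha_l\,\Pi\ \lesssim\ \liminf R^*\le\limsup R^*\ \lesssim\ \Pi,\qquad\Pi:=\min\Big\{1,\sqrt{\frac n{\Lambda(1+b\Lambda)}}\Big\}.
$$

*The upper bound is attained by [**RI**] with $k$ scenarios, each consisting of the shared samples and $h$ draws with replacement from $D_l$.*

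For $b=1/2$, the rate is $\min\{1,\sqrt n/\Lambda\}$. By Theorems 2 and 3, it deteriorates to $\min\{1,\sqrt{n/\Lambda}\}$ if the follower has any fixed $\alpha_f>0$ or shares nothing.

*Proof.* Put $a:=1-b\in[1/2,1)$ and $t:=a^2/\Lambda$.

*Upper bound: Gaussian approximation.* Take any sequence of instances and distributions indexed by $k$. Since $\varepsilon=0$, only the pairing $\mathbf c^\top\mathbf y$ matters. Restrict it to the span of $Y$ and apply John's theorem to $\operatorname{conv}(Y\cup-Y)$. We may then assume that $\|\mathbf y\|_2\le1$ on $Y$ and $\|\mathbf c\|_2\le\sqrt n$ on $S$, padding with zeros to dimension $n$.

Let $A$ be the square root of the covariance of $\mathbf c$. By **A2**, $\|A\mathbf y\|_2\le1$ on $Y$. The centered risk $\psi(\mathbf y):=\rho_l(\mathbf y,\mathbb Q^*)-\boldsymbol\mu^\top\mathbf y$ satisfies

$$
|\psi(\mathbf y)-\psi(\mathbf y')|\le\|A(\mathbf y-\mathbf y')\|_2/(1-\alpha_l).\tag{6.1}
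$$

Define $f^k_{\mathbf x}(\boldsymbol\xi):=v(\mathbf x)+\psi(\mathbf y)$, where $\mathbf y$ is the lexicographically first maximizer of $(\sqrt k\boldsymbol\mu+A\boldsymbol\xi)^\top\mathbf y$ over $Y(\mathbf x)$. Then $|f^k_{\mathbf x}|\le3$.

We use the following theorem of Zhai [22]. Consider $j$ i.i.d. centered vectors in $\mathbb R^n$ of Euclidean norm at most $\beta$. Their sum divided by $\sqrt j$ is within $W_2$-distance $5\sqrt n\,\beta(1+\log j)/\sqrt j$ of the centered Gaussian with the same covariance.

Apply it separately to the shared, own and hidden samples. We obtain independent vectors $\mathbf g\sim\mathcal N(\mathbf 0,bI)$, $\mathbf e\sim\mathcal N(\mathbf 0,tI)$ and $\mathbf g'\sim\mathcal N(\mathbf 0,aI)$ such that

$$
\frac1{\sqrt k}\sum_{\text{shared}}(\mathbf c-\boldsymbol\mu)-A\mathbf g,\qquad\frac h{\sqrt k}(\hat{\boldsymbol\mu}_{D_l}-\boldsymbol\mu)-A\mathbf e,\qquad\frac1{\sqrt k}\sum_{\text{hidden}}(\mathbf c-\boldsymbol\mu)-A\mathbf g'
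$$

all tend to zero in $L^1$. The three couplings are independent of one another. The follower's scaled objective vector $\sqrt k\,\hat{\boldsymbol\mu}_D$ thus equals $\sqrt k\boldsymbol\mu+A(\mathbf g+\mathbf g')+o(1)$. By Lemma 5, (6.1) and (3.1),

$$
\ell(\mathbf x,D)=f^k_{\mathbf x}(\mathbf g+\mathbf g')+o(1)\quad\text{in }L^1.
$$

Next apply Zhai's theorem to the $h$ resampled points of a scenario, conditionally on the leader's data, $\mathbf g$ and $\mathbf e$. Their mean is $\hat{\boldsymbol\mu}_{D_l}$, and the square root of their covariance is $A+o(1)$ in $L^1$. The same argument gives

$$
\ell(\mathbf x,D^j)=f^k_{\mathbf x}(\mathbf g+\mathbf e+\mathbf g'')+o(1)\quad\text{in }L^1,
$$

where $\mathbf g''\sim\mathcal N(\mathbf 0,aI)$ is independent of the conditioning variables.

Let $H^k_{\mathbf x}$ be the convolution of $f^k_{\mathbf x}$ with $\mathcal N(\mathbf 0,aI)$, and let $\hat L(\mathbf x)$ be the value of [**RI**] for fixed $\mathbf x$. The scenarios are conditionally independent, and the error $U$ from the proof of Theorem 1 tends to zero. Taking conditional expectations, we get

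$$
L(\mathbf x)=H^k_{\mathbf x}(\mathbf g)+o(1),\qquad\hat L(\mathbf x)=H^k_{\mathbf x}(\mathbf g+\mathbf e)+o(1)\quad\text{in }L^1.\tag{6.2}
$$

*Upper bound: passage to the limit.* Pass to a subsequence along which the regret tends to its limit superior, $X$ is constant, and each $f^k_{\mathbf x}$ converges weak-* in $L^\infty$. Then $H^k_{\mathbf x}$ converges pointwise to a function $H_{\mathbf x}$, which is the Gaussian convolution of a function bounded by 3. In particular, $H_{\mathbf x}$ is real analytic and $(3/\sqrt a)$-Lipschitz.

Any two of these functions are either identical or equal only on a null set. Let $H:=\min_{\mathbf x}H_{\mathbf x}$, and let $\mathbf x(\mathbf u)$ be the first minimizer at $\mathbf u:=\mathbf g+\mathbf e$. By (6.2), the functions $H_{\hat{\mathbf x}}$ and $H_{\mathbf x(\mathbf u)}$ are identical with probability tending to one. The regret therefore converges to

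$$
\mathbb E\big[H_{\mathbf x(\mathbf u)}(\mathbf g)-H_{\mathbf x(\mathbf u)}(\mathbf u)\big]+\big[\mathbb EH(\mathbf u)-\mathbb EH(\mathbf g)\big].\tag{6.3}
$$

The vector $\mathbf u$ has the law of $\sqrt{1+t/b}\;\mathbf g$. So the second term of (6.3) is at most

$$
3\sqrt{n/a}\,\big(\sqrt{b+t}-\sqrt b\big)\le\frac{3\sqrt n\,t}{\sqrt{a(b+t)}}.
$$

For the first term, condition on $\mathbf u$. Then $\mathbf g\sim\mathcal N(\lambda\mathbf u,\lambda tI)$ with $\lambda:=b/(b+t)$. By Pinsker's inequality, the densities of $\mathcal N(\mathbf 0,(a+\lambda t)I)$ and $\mathcal N(\mathbf 0,aI)$ are within $\sqrt n\,t/a$ in $L^1$. Hence, for every $\mathbf x$,

$$
\mathbb E[H_{\mathbf x}(\mathbf g)\mid\mathbf u]\le H_{\mathbf x}(\lambda\mathbf u)+\frac{3\sqrt n\,t}a\le H_{\mathbf x}(\mathbf u)+\frac{3(1-\lambda)\|\mathbf u\|_2}{\sqrt a}+\frac{3\sqrt n\,t}a.
$$

We have $(1-\lambda)\mathbb E\|\mathbf u\|_2\le\sqrt n\,t/\sqrt{b+t}$. Since $t\le1/\Lambda$ and $b+t\le3/2$, expression (6.3) is

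$$
\lesssim\frac{\sqrt n\,t}{\sqrt{b+t}}\le\sqrt{\frac n{\Lambda(1+b\Lambda)}}.
$$

The regret is also at most 2, which proves the upper bound.

*Lower bound: the instance.* Let $\vartheta$ be the largest number in $(0,\Lambda^{-1/2}]$ with $\sqrt m\,\vartheta\min\{1,\vartheta/\sqrt b\}\le1$. Then

$$
\sqrt m\,\vartheta\min\{1,\vartheta/\sqrt b\}\asymp\Pi.\tag{6.4}
$$

Put $\beta:=\sqrt m\,\mathbb E|\mathcal N(\vartheta,b)|$. The follower routes one unit through the chain of $m$ interdictable pairs or through a parallel arc with sure profit $\frac12-\beta/(2\sqrt k)$. Every sample is a signal with $\delta=\vartheta\sqrt{m/k}$, and the signalled arc earns 1. The vector $\boldsymbol\theta$ is uniform.

Let $T_i$ be $\sqrt{m/k}$ times the sum of $\sigma$ over the shared signals with index $i$. Define $O_i$ in the same way for the own signals. Given $\boldsymbol\theta$, these $2m$ variables converge jointly in law to independent variables

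$$
T_i\sim\mathcal N(b\vartheta\theta_i,b),\qquad O_i\sim\mathcal N(\Lambda\vartheta\theta_i,\Lambda).
$$

The follower uses the chain when its fraction of hits exceeds the sure profit. The leader's CVaR for the chain tends to $\frac12+\kappa$, where $\kappa:=\min\{1,\frac1{2(1-\alpha_l)}\}-\frac12\ge\alpha_l/2$.

Put $\mathbf V:=\mathbf T+a\vartheta\boldsymbol\theta$, and let $\Phi$ be the distribution function of $\mathcal N(0,a)$. The central limit theorem for the hidden signals gives, uniformly in the shared data,

$$
L(\mathbf z)=\frac12+\kappa\,\Phi\big(\beta+\mathbf z^\top\mathbf V/\sqrt m\big)+o(1).\tag{6.5}
$$

For the oracle, the argument of $\Phi$ is $B:=\beta-\|\mathbf V\|_1/\sqrt m$.

*Lower bound: ambiguous coordinates.* Define

$$
J:=\{i:\ |T_i|\le a\vartheta/2,\ \ \vartheta|O_i|\le3\}.
$$

The limiting probability $p$ that $i\in J$ satisfies $p\asymp\min\{1,\vartheta/\sqrt b\}$. For $i\in J$, we have $\theta_iV_i\ge\vartheta/4$ and $|V_i|\le2$. The leader's argument in (6.5) is therefore at least

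$$
B+\frac\vartheta{2\sqrt m}\,\#\{i\in J:\hat z_i=\theta_i\}.
$$

Let $B_i:=B+|V_i|/\sqrt m$. For a large absolute constant $C_1$, define

$$
E_i:=\{i\in J,\ \ |B_i|<C_1,\ \ \vartheta|J|/\sqrt m<C_1\}.
$$

In the limit, and conditionally on $i\in J$, the variable $B_i$ has mean in $[0,2]$ and variance at most 1. Likewise, $\vartheta|J|/\sqrt m$ has mean at most $1+\sqrt m\,\vartheta p\lesssim1$. Hence $\liminf\mathbb P(E_i)\ge p/2$.

If some $E_i$ occurs, the interval from $B$ to $B+\vartheta|J|/\sqrt m$ lies in a fixed bounded set, on which $\Phi'\gtrsim1$. Up to $o(1)$, the regret is thus at least a constant times

$$
\frac{\kappa\vartheta}{\sqrt m}\sum_{i=1}^m\mathbb 1_{E_i}\mathbb 1\{\hat z_i=\theta_i\}.
$$

Both $E_i$ and $\hat{\mathbf z}$ are determined by the leader's data, its randomness and $(\theta_j)_{j\ne i}$. Given these, the posterior log-odds of $\theta_i$ equal

$$
\sqrt{k/m}\,(T_i+O_i)\log\frac{1+\delta}{1-\delta}=(2\vartheta+o(1))(T_i+O_i).
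$$

On $E_i$, this is at most 8 in absolute value for large $k$. So $\hat z_i=\theta_i$ with conditional probability at least $1/(1+e^8)$. By (6.4), we conclude that $\liminf R^*\gtrsim\kappa\sqrt m\,\vartheta p\gtrsim\alpha_l\Pi$. $\square$

## 7. Conclusion

We determined the statistical cost of hidden follower data in the interdiction model of [10]. Against a risk-averse follower, hiding $h$ samples reduces the leader's effective sample size from $N$ to $N/(hM)$. When nothing is disclosed, the effect of the players' preferences is captured by the single quantity $\eta$. In every case treated here, the optimal rate is attained by one MILP of polynomial size, so rate-optimal regret does not require solving a $\Sigma_2^p$-hard model.

The bounds are worst-case, and we have not optimized the dependence of the constants on $\bar\alpha$. We have also assumed that the leader has at least as many own samples as shared ones. Within this setting, one regime remains open at finite sample sizes: partial disclosure when $\alpha_f+\varepsilon$ is much smaller than $\eta$. Theorem 4 resolves a large-sample limit of this regime and shows that a different rate applies there.
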